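# On the Phase Diagram of Muon: More Momentum Can Cause Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong growth condition, Muon is known to converge when its momentum coefficient $\beta$ is close to one, and it can diverge when $\beta$ is small. We ask what can happen between these regimes on one fixed problem, and show that there need not be a critical momentum. Every finite subset of $(0,1)$ is the exact set of transitions between global convergence and divergence to infinity, under i.i.d. sampling, for some sum of strongly convex quadratics with a common minimizer. The Hessian of the objective can be arbitrarily close to the identity. The same problem has the same phases on every sequence of epochwise permutations, outside arbitrarily small prescribed neighborhoods of the transitions. We also give an explicit $5\times5$ quadratic with five components on which convergence and divergence alternate infinitely often. Both results rest on a stability criterion for a family of quadratics: Muon descends the quadratic obtained by replacing each mean curvature with the median of its moving average.

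## 1 Introduction

Muon (Jordan et al., 2024) averages stochastic gradients with a momentum coefficient $\beta$ and steps along the polar factor of the average. Anonymous (2027) showed that $\beta$ alone can decide the outcome. On one strongly convex quadratic, Muon diverges for $\beta\le\beta_-$ and has vanishing stationarity bounds for $\beta>\beta_+$. Huang et al. (2026) prove related results under shuffling and recommend raising $\beta$ when training stalls.

These results describe the two ends of $[0,1)$. Because a larger $\beta$ averages away more noise, it is tempting to picture a single critical value in between. Sharper sufficient thresholds for a problem class would not test this picture, which concerns an individual problem. Our question is:

> *On a fixed strongly convex finite sum, which sets of momentum coefficients can make Muon diverge? In particular, does convergence at one coefficient imply convergence at all larger ones?*

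We show that every finite pattern ending in a convergent phase occurs, with the transitions at exactly the prescribed places. For example, there is a quadratic on which i.i.d. Muon converges from every initial point for all $\beta\notin[0.94,0.96]$, including $\beta=0$, but can diverge for every $\beta\in(0.94,0.96)$. Infinitely many transitions also occur. The stepsizes tend to zero, and the phases do not depend on the initial stepsize.

To our knowledge, these are the first examples in which Muon passes from convergence to divergence and back as momentum increases. Appendix A discusses earlier work.

## 2 Preliminaries

### 2.1 Mathematical Notation

For $X\in\mathbb R^{r\times r}$, let $x\in\mathbb R^r$ be its diagonal and put $X_{\rm off}=X-\operatorname{Diag}(x)$. The nuclear and Frobenius norms are $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_F$. We write $[n]=\{1,\dots,n\}$, and $\mathsf W$ denotes the 1-Wasserstein distance on $\mathbb R$. Positive constants $c,C$ may change from line to line.

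### 2.2 Background Settings

**Muon update.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ in the setting of Anonymous (2027):
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(X_t),\qquad X_{t+1}=X_t-\eta_t\operatorname{Polar}(M_t),\qquad M_{-1}=0.$$
Here $\beta\in[0,1)$, $\operatorname{Polar}(U\Sigma V^\top)=UV^\top$ for a compact SVD, and $\operatorname{Polar}(0)=0$.

**Sampling schemes.** The constant $\eta_0>0$ is arbitrary throughout.

- *I.i.d. sampling:* the $i_t$ are independent and uniform on $[n]$, and $\eta_t=\eta_0/\sqrt{t+1}$.
- *Permutations:* each epoch of $n$ steps visits all components in an arbitrary order, and $\eta_t=\eta_0/\sqrt{\lfloor t/n\rfloor+1}$.

**Divergence.** A run *diverges* if $\|X_t\|_F=\Theta(\sqrt t)$. For strongly convex $f$, the loss and gradient norm then tend to infinity as well.

Muon *escapes along* a matrix $Y$ if the run from $X_0=sY$ diverges for all $s\ge s_0$. Under permutations we require one $s_0$ for all sequences. Under i.i.d. sampling we require a finite $s_0$ for almost every sequence. A deterministic initial point $sY$ then gives divergence with probability tending to one as $s\to\infty$.

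### 2.3 Assumptions on Objective Function

Fix $v\in(0,\infty)^r$. For a curvature vector $D\in(0,\infty)^r$, define
$$Q_D(X)=\frac12\sum_aD_ax_a^2-\frac12(v^\top x)^2+\frac12\|X_{\rm off}\|_F^2.$$
By Cauchy–Schwarz and its equality case,
$$Q_D\text{ is strongly convex}\iff\sum_av_a^2/D_a<1.\tag{1}$$

**Assumption 2.1.** *Each component has the form $f_i=Q_{d(i)}$ and is strongly convex.*

Let $\nu_{a,\beta}$ be the law of $(1-\beta)\sum_{l\ge0}\beta^ld_a(I_l)$, where the $I_l$ are independent and uniform on $[n]$.

**Assumption 2.2.** *Each $\nu_{a,\beta}$ has a unique median $\mu_a(\beta)$.*

Under Assumption 2.1, all components are minimized at $0$ and $\sum_i\|\nabla f_i\|_F^2\le C\|\nabla f\|_F^2$. Our examples therefore belong to the strong growth class of Anonymous (2027).

## 3 Main Results and Discussion

### 3.1 Prescribed phase diagrams

**Theorem 3.1 (Every finite phase diagram occurs).** *Let $1>b_1>\dots>b_k>0$ and $\varepsilon\in(0,1)$, and put $p(\beta)=\prod_j(\beta-b_j)$. There are a finite sum satisfying Assumption 2.1, with all eigenvalues of $\nabla^2f$ in $[1-\varepsilon,1+\varepsilon]$, and a matrix $Y$, such that the following hold.*

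1. *Use i.i.d. sampling and any $\beta\in[0,1)$. If $p(\beta)>0$, then almost surely $\|X_t\|_F=O(\log t/\sqrt t)$ from every initial matrix. If $p(\beta)<0$, Muon escapes along $Y$.*
2. *Use permutations and any $\beta\in[0,1)$ with $\min_j|\beta-b_j|\ge\varepsilon$. If $p(\beta)>0$, then $\|X_t\|_F=O(1/\sqrt t)$ from every initial matrix and on every sequence. If $p(\beta)<0$, Muon escapes along $Y$.*

The construction is in Section 5 and the proof is in Appendix D.

**Remark:**

1. The last phase must be free of divergence, by the averaged stationarity bounds of Anonymous (2027, Theorem C.12 and Proposition D.2). Theorem 3.1 shows that this is the only restriction on a finite pattern of intervals.
2. The convergence statements concern the last iterate and allow non-diagonal initial matrices. In each divergent phase, the proof also gives escape along a nonempty open cone of matrices.

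### 3.2 Infinitely many transitions

Let $(\xi_1,\dots,\xi_5)=(-9,-2,0,1,18)$, with indices taken modulo 5. On $\mathbb R^{5\times5}$, define
$$f_i(X)=\frac12\|X\|_F^2-\frac1{10}(\operatorname{tr}X)^2+\frac1{200}\sum_{a=1}^5\xi_{i+a}X_{aa}^2,\qquad i\in[5].\tag{2}$$

**Theorem 3.2 (Infinite alternation).** *The components (2) are strongly convex. Under i.i.d. sampling, for every integer $L\ge3$:*

1. *at $\beta=0.1+2\cdot10^{-L}$, Muon converges to $0$ almost surely from every initial matrix;*
2. *at $\beta=0.1+0.7\cdot10^{-L}$, Muon escapes along the identity matrix.*

Thus the behavior alternates along $0.102,\ 0.1007,\ 0.1002,\ 0.10007,\dots$ Appendix E contains the proof.

### 3.3 The stability criterion

Define
$$R(\beta)=\sum_a\frac{v_a^2}{\mu_a(\beta)}.$$

**Theorem 3.3 (Median criterion).** *Suppose Assumptions 2.1 and 2.2 hold, and use i.i.d. sampling. If $R(\beta)<1$, then almost surely $\|X_t\|_F=O(\log t/\sqrt t)$ from every initial matrix. If $R(\beta)>1$, Muon escapes along every positive definite diagonal matrix, and along every matrix in a nonempty open cone.*

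By (1), the test is whether $Q_{\mu(\beta)}$ is strongly convex. The objective itself is $Q_{\bar d}$, where $\bar d$ is the mean curvature vector. Appendix C proves the theorem.

## 4 Median Criterion: Proof Idea

Suppose the iterate is frozen at a diagonal matrix. The $a$th diagonal entry of the buffer is then asymptotically $D_ax_a-v_av^\top x$, with $D_a\sim\nu_{a,\beta}$. Muon keeps only its sign. The more frequent sign is that of the median,
$$\mu_ax_a-v_av^\top x=\partial_{x_a}Q_\mu(X).$$
So the average motion descends $Q_\mu$.

For a general matrix, the polar factor mixes coordinates. However, the random part of the frozen buffer is still diagonal, and deleting off-diagonal entries cannot increase the nuclear norm. These facts reduce the matrix descent inequality to the scalar ones.

When $R\ne1$, a reweighted version of $Q_\mu$ decreases on average at a rate proportional to $\|X\|_F$. If it is positive definite, the iterates tend to zero. If it starts sufficiently negative, it tends to $-\infty$.

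## 5 Construction of the Prescribed Example

Put $\delta=\varepsilon/2$. We first choose a large odd integer $N$, and then a large multiple $n$ of $N$.

**Medians that behave like monomials.** Let $m_j(\beta)$ be the median of $(1-\beta)\sum_l\beta^lB_l$, where the $B_l$ are independent Bernoulli variables with mean $j/N$. The median waiting time for a success is about $N\log2/j$, so $m_j(\beta)$ is roughly $\beta^{N\log2/j}$. These exponents are far apart. An alternating combination of the $m_j$ can therefore change its dominant term at prescribed points.

**Curvature profiles.** For $z\in[N]$, set
$$\phi_1(z)=\delta+N\mathbf 1\{z=1\},\qquad\phi_j(z)=1+\tfrac12(-1)^{j-1}\mathbf 1\{z\le j\}\quad(2\le j\le k).$$

**One coordinate for every coloring.** Let $\mathcal X$ be the set of maps $\chi:[n]\to[N]$ taking each value exactly $n/N$ times. Index the diagonal coordinates by $a=(j,\chi)\in[k]\times\mathcal X$, and set
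$$d_a(i)=\phi_j(\chi(i)),\qquad v_a^2=\frac{\omega_j}{|\mathcal X|},\qquad\omega_1=\frac\delta Z,\qquad\omega_j=\frac{c_j}Z\quad(2\le j\le k),\tag{3}$$
where $Z=1+\sum_{j=2}^kc_j+(-1)^kc_{k+1}$. Lemma D.2 chooses the small positive numbers $c_2,\dots,c_{k+1}$. Whatever permutation is used, most colorings turn it into a word that locally resembles an i.i.d. sequence.

**The resulting criterion.** Put $c_1=1$ and
$$g_1=\frac{Nm_1}{\delta+Nm_1},\qquad g_j=\frac{m_j}{2+(-1)^{j-1}m_j}\quad(2\le j\le k),\qquad g_{k+1}=1.$$
The medians $\mu_a$ are $\delta+Nm_1$ for $j=1$ and $1+(-1)^{j-1}m_j/2$ for $j\ge2$. Substitution gives
$$Z\big(1-R(\beta)\big)=F(\beta):=\sum_{j=1}^{k+1}(-1)^{j-1}c_jg_j(\beta).\tag{4}$$
The coefficients will be chosen so that $F$ has exactly the sign of $p$.

## 6 Conclusion and Limitations

Convergence of Muon is not monotone in momentum, even for a nearly isotropic quadratic objective whose components share a minimizer. Every finite phase diagram compatible with the known high-momentum guarantee occurs, and infinite ones exist.

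We make no claim at the transition points, or within distance $\varepsilon$ of them under permutations. The scale $s_0$ may depend on $\beta$, although one scale serves any finite list of coefficients. The construction (3) has very large dimension and ill-conditioned individual components. The drifts in our examples can be tiny, so the results do not predict how often this behavior is visible in training. Newton–Schulz approximations and Nesterov momentum are not covered.

## A Related Work

**Momentum thresholds.** The closest work is Anonymous (2027), whose setting we adopt. Its convergence bounds concern the best iterate above a sufficient threshold. Its divergence proof uses diagonal initial points below another threshold. Huang et al. (2026) obtain last-iterate gradient convergence under shuffling and strong growth, again for $\beta$ near one, and show that any prescribed $\beta$ fails on some convex problem. Zhang et al. (2022) established a similar two-regime picture for Adam. None of these results exhibits a divergent phase above a convergent one on a fixed problem.

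**Other failures.** Parshakova et al. (2026) give nonsmooth counterexamples for Muon, and Heilman and Mohanty (2026) give online ones. Assran and Rabbat (2020) show that Nesterov's method can diverge on finite sums with a constant stepsize. Our examples are smooth and interpolating, and the stepsizes vanish.

**Medians and signs.** The bias of sign methods under asymmetric noise is well known (Karimireddy et al., 2019). Chen et al. (2019) explain it through the gap between median and mean. Do et al. (2026) use the stationary momentum distribution to prove nonconvergence of Muon on a skewed scalar quadratic. We apply this idea to curvatures, where the gap changes the stability of the minimizer without moving it.

**Techniques.** Freezing iterates over blocks is standard in stochastic approximation. The buffer normalization in Lemma B.2 also appears in Huang et al. (2026). The last step of Appendix C is related to the expanding-cone argument of Anonymous (2027). Placing roots by letting successive monomials dominate is the classical device behind the sharpness of Descartes' rule and Viro's patchworking.

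## B Auxiliary Results

We use two standard facts:
$$\langle G,\operatorname{Polar}(M)\rangle_F\ge\|M\|_{\rm nuc}-\|M-G\|_{\rm nuc},\qquad\|M\|_{\rm nuc}\ge\sum_a|M_{aa}|.\tag{5}$$
Both follow from nuclear–operator duality. The first also uses $\langle M,\operatorname{Polar}(M)\rangle_F=\|M\|_{\rm nuc}$.

**Lemma B.1 (Unique medians).** *Let $z_0,z_1,\dots$ be independent and uniform on a list of $N$ reals, with $N$ odd and repetitions allowed. Let $\nu_\beta$ be the law of $(1-\beta)\sum_l\beta^lz_l$, and let $\nu_1$ be the point mass at $\mathbb Ez_0$. Then $\nu_\beta$ has a unique median. Both the law and its median are continuous in $\beta\in[0,1]$.*

*Proof.* Let $\beta<1$, and suppose $u<u'$ are both medians. Then $(u,u')$ has mass zero and each side has mass $1/2$. For large $L$, the first $L$ digits confine the sum to an interval shorter than $u'-u$. They therefore determine its side almost surely. Hence $N^L/2$ is an integer, a contradiction.

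The law is continuous for $\beta<1$ by locally uniform convergence of the series. It is continuous at $1$ because its variance is $\frac{1-\beta}{1+\beta}\operatorname{Var}z_0$. Finally, any limit of medians is a median of the limit law. □

**Lemma B.2 (The buffer).** *Define*
$$\widetilde M_t=\frac{M_t}{1-\beta^{t+1}},\qquad D_t=\frac{1-\beta}{1-\beta^{t+1}}\sum_{l=0}^t\beta^{t-l}d(i_l).$$
*Then $\|\widetilde M_t-\nabla Q_{D_t}(X_t)\|_{\rm nuc}\le C\eta_t$, with $C$ independent of $X_0$ and the indices.*

*Proof.* Since $Q_D$ is affine in $D$, the difference is the same weighted average of $\nabla f_{i_l}(X_l)-\nabla f_{i_l}(X_t)$. The $l$th term has weight at most $\beta^{t-l}$ and norm at most $C(t-l)\eta_l$. Both schedules satisfy $\eta_l\le\sqrt{t-l+1}\,\eta_t$. Summing proves the claim. □

For a block $B$ of consecutive times, let $\hat\nu_{a,B}$ be the empirical law of $(D_{t,a})_{t\in B}$.

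**Lemma B.3 (Typical i.i.d. blocks).** *Fix $\beta<1$ and $\zeta>0$. There is $A$ such that, almost surely for all large $t$, the block $B$ of length $\lceil A\log(t+2)\rceil$ starting at $t$ satisfies $\max_a\mathsf W(\hat\nu_{a,B},\nu_{a,\beta})\le\zeta$.*

*Proof.* Extend the i.i.d. indices to negative times. Then $D_{t,a}$ differs by $O(\beta^t)$ from a stationary ergodic process with marginal $\nu_{a,\beta}$. By the ergodic theorem, the expected distance tends to zero as $|B|\to\infty$, uniformly in the start time $t$.

Changing $i_l$ changes the distance by at most $a_l=C\beta^{(t-l)_+}/|B|$, and indices after $B$ have no effect. Thus $\sum a_l^2\le C/|B|$. McDiarmid's inequality bounds the probability of exceeding the mean by $u$ by $\exp(-2u^2/\sum a_l^2)$. Take $u=\zeta/2$ and $A$ large, and apply Borel–Cantelli. □

## C Median Criterion: Proof

Fix $\beta$ with $R=R(\beta)\ne1$, and write $\nu_a=\nu_{a,\beta}$. Let all $d_a(i)$ lie in $[d_-,d_+]\subset(0,\infty)$. Put $\tau=d_-/(3d_+)$ and define
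$$V(X)=\frac\tau2\Big(\sum_a\mu_ax_a^2-(v^\top x)^2\Big)+\frac12\|X_{\rm off}\|_F^2,$$
$$\Psi(X,D)=\|\nabla Q_D(X)\|_{\rm nuc}-\|\nabla Q_D(X)-\nabla V(X)\|_{\rm nuc}.$$
We measure the sampling error of a block by
$$\operatorname{err}(B)=\frac1{\|v\|_1}\sum_av_a\mathsf W(\hat\nu_{a,B},\nu_a).$$
Using an average here matters under permutations, where a few coordinates may be badly sampled in every epoch.

### C.1 Descent over a block

With $\Lambda_a(z)=\int|w-z|\,d\nu_a(w)$, define
$$
\begin{aligned}
K&=\frac1{d_-}+\Big(1+\frac1{d_-}\Big)\frac{\|v\|_1\|v\|_\infty}{d_-|1-R|},&\gamma&=\frac1{2K},\\
\kappa&=\min_{a,\pm}\frac{\Lambda_a(\mu_a\pm\gamma)-\Lambda_a(\mu_a)}\gamma,&\zeta_*&=\frac{\tau\kappa d_-}{16K}.
\end{aligned}\tag{6}
$$
Each $\Lambda_a$ is convex and 1-Lipschitz, with unique minimizer $\mu_a$. Hence $0<\kappa\le1$.

**Lemma C.1.** *There is $c>0$ such that every block with $\operatorname{err}(B)\le\zeta_*$ satisfies*
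$$\frac1{|B|}\sum_{t\in B}\Psi(X,D_t)\ge c\|X\|_F\qquad\text{for all }X.$$

*Proof.* Put $y=v^\top x$ and $u_a=\mu_ax_a-v_ay$. The identities $\sum_av_au_a/\mu_a=(1-R)y$ and $x_a=(u_a+v_ay)/\mu_a$ give
$$\|x\|_1+\|v\|_1|y|\le K\|u\|_1.\tag{7}$$
The matrix $\nabla Q_D(X)-\nabla V(X)$ is diagonal. By (5), $\Psi(X,D)\ge\sum_a\psi_a(D_a)$, where
$$\psi_a(w)=|wx_a-v_ay|-|wx_a-v_ay-\tau u_a|.$$

*Stationary averages.* The function $\varphi(z)=\int|z+(w-\mu_a)x_a|\,d\nu_a(w)$ is convex. Therefore
$$\int\psi_a\,d\nu_a=\varphi(u_a)-\varphi((1-\tau)u_a)\ge\tau\big(\varphi(u_a)-\varphi(0)\big)\ge\tau\kappa\big(|u_a|-\gamma|x_a|\big).$$
The last inequality is immediate if $x_a=0$. Otherwise, $\varphi(z)=|x_a|\Lambda_a(\mu_a-z/x_a)$. Thus $\varphi(u_a)-\varphi(0)$ is always nonnegative, and is at least $\kappa|u_a|$ when $|u_a|\ge\gamma|x_a|$. Summing and using (7) gives
$$\sum_a\int\psi_a\,d\nu_a\ge\frac{\tau\kappa}2\|u\|_1.$$

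*Empirical averages.* Suppose $|x_a|\ge2v_a|y|/d_-$. For $w\in[d_-,d_+]$, both $wx_a-v_ay$ and $u_a$ have the sign of $x_a$, and
$$|wx_a-v_ay|\ge d_-|x_a|/2\ge\tau|u_a|.$$
So $\psi_a\equiv\tau|u_a|$ on this interval, and replacing $\nu_a$ by $\hat\nu_{a,B}$ has no effect.

For every other coordinate, $\psi_a$ is Lipschitz with constant $2|x_a|\le4v_a|y|/d_-$. By (7), the total cost of the replacement is at most
$$\frac4{d_-}\|v\|_1|y|\operatorname{err}(B)\le\frac{\tau\kappa}4\|u\|_1.$$
The block average of $\Psi$ is therefore at least $\tau\kappa\|x\|_1/(4K)$.

The triangle inequality also gives $\Psi(X,D_t)\ge\|X_{\rm off}\|_{\rm nuc}-C\|x\|_1$. A convex combination of the two bounds, with small weight on the second, proves the lemma. □

### C.2 From descent to trajectories

Partition time into consecutive blocks $B_m$ starting at $t_m$. Use epochs under permutations, and the logarithmic blocks of Lemma B.3 under i.i.d. sampling. Put $h_m=|B_m|\eta_{t_m}$. In both cases,
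$$h_m\to0,\qquad\frac{h_{m+1}}{h_m}\to1,\qquad\sum_{l<m}h_l=\Theta(\sqrt{t_m}),\qquad\max_{t\in B_m}\Big|\frac{\eta_t}{\eta_{t_m}}-1\Big|\to0.$$

**Proposition C.2.** *Suppose $\operatorname{err}(B_m)\le\zeta_*$ for all $m\ge m_0$.*

1. *If $R<1$, then $\max_{t\in B_m}\|X_t\|_F=O(h_m)$ from every initial matrix.*
2. *If $V(Y)<0$, the run from $sY$ diverges for all $s\ge s_0$. The scale $s_0$ depends on the indices only through $m_0$.*

*Proof.* Write $X=X_{t_m}$. The iterate moves by $O(h_m)$ during the block. For $t\in B_m$, Lemma B.2 and (5) give
$$\langle\nabla V(X),\operatorname{Polar}(M_t)\rangle_F\ge\Psi(X,D_t)-Ch_m.$$
Also $|\Psi(X,D_t)|\le C\|X\|_F$, so the variation of the stepsizes within the block costs $o(h_m)\|X\|_F$. Expand the quadratic $V$ at $X$ and apply Lemma C.1. After increasing $m_0$ independently of $X_0$, we obtain
$$V(X_{t_{m+1}})\le V(X_{t_m})-ch_m\|X_{t_m}\|_F+Ch_m^2\qquad(m\ge m_0).\tag{8}$$

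*Convergence.* If $R<1$, then $\sqrt V$ is a norm. Put $z_m=\sqrt{V(X_{t_m})}$. By (8), there is $C_1$ such that $z_m\ge C_1h_m$ implies $z_{m+1}\le z_m-ch_m$. If instead $z_m<C_1h_m$, the bound on the motion gives $z_{m+1}\le C_2h_{m+1}$. Since $h_{m+1}/h_m\to1$, the quantity $w_m=z_m-C_2h_m$ eventually satisfies
$$w_{m+1}\le\max\{0,w_m-ch_m/2\}.$$
Because $\sum h_m=\infty$, we have $w_m\le0$ for all large $m$.

*Divergence.* The displacement before $t_{m_0}$ is bounded independently of $s$ and the indices. Thus $V(X_{t_{m_0}})\to-\infty$ as $s\to\infty$. Put $z_m=\sqrt{-V(X_{t_m})}$, so that $\|X_{t_m}\|_F\ge cz_m$. Once $z_m$ exceeds a large multiple of $\sup_lh_l$, inequality (8) gives $z_{m+1}\ge z_m+ch_m$. Induction yields $\|X_t\|_F\ge c\sqrt t$ for large $t$. The matching upper bound follows by summing the stepsizes. □

### C.3 Completing the proof

*Proof of Theorem 3.3.* Lemma B.3 and Proposition C.2 give the convergence claim, since $h_m=O(\log t_m/\sqrt{t_m})$. If $R>1$, they give escape along the open cone $\{V<0\}$. This cone contains the diagonal matrix with entries $v_a/\mu_a$, where $V=\tau(R-R^2)/2$.

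Now let $Y$ be any positive definite diagonal matrix. The run from $sY$ stays diagonal, and the polar map acts by coordinatewise signs. Choose $\sigma>1$ with $\sigma^2<R$. Uniqueness of the median gives $\nu_a((-\infty,\sqrt\sigma\mu_a])>1/2$. By Lemma B.3 with small $\zeta$, there is $q>0$ with the following property almost surely. For each $a$, at least a fraction $1/2+q$ of every sufficiently late block has $D_{t,a}\le\sigma\mu_a$.

At the start of such a block, let $\rho_m=\min_a\mu_ax_a/v_a$. Then $v^\top x\ge R\rho_m$. Suppose $\rho_m$ exceeds a large multiple of $\sup_lh_l$.

- If $\mu_ax_a/v_a\le\sigma\rho_m$, then at the times just described Lemma B.2 gives $(\widetilde M_t)_{aa}\le v_a\rho_m(\sigma^2-R)+Ch_m<0$. Hence $x_a$ gains at least $qh_m$ over the block.
- Otherwise, $\mu_ax_a/v_a$ ends above $\sigma\rho_m-Ch_m\ge\rho_m+h_m$.

Thus $\rho_{m+1}\ge\rho_m+ch_m$. A sufficiently large $s$ starts this induction, and the run diverges. □

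## D Prescribed Phase Diagrams: Proof

We use the notation of Section 5. Every coloring is balanced, so Lemma B.1 verifies Assumption 2.2 and extends all medians to $\beta=1$. Set
$$\alpha=\frac{|\log b_1|}{2k(k+1)},\qquad\underline b=\frac{b_k}2,\qquad\bar b=e^{-\alpha/2}>b_1,\qquad J=[\underline b,\bar b].$$
In Sections D.1 and D.2, constants are independent of $N$, and limits are taken over odd $N\to\infty$.

### D.1 Estimating the medians

Let $T_j$ be the largest integer with $(1-j/N)^{T_j}>1/2$. Then $T_j=N\log2/j+O(1)$ and $T_1\le N$.

**Lemma D.1.** *For $j\in[k]$ and $\beta\in[0,1)$,*
$$(1-\beta)\beta^{T_j}\le m_j(\beta)\le\beta^{T_j}.$$
*Moreover, $\log m_j(\beta)-T_j\log\beta$ is Lipschitz on $J$, uniformly in $N$.*

*Proof.* Let $T$ be the first index with $B_T=1$. The Bernoulli sum equals $\beta^TU(\beta)$, where
$$U(\beta)=(1-\beta)\sum_l\beta^lB_{T+l}\in[1-\beta,1].$$
Since $N$ is odd, both $T\ge T_j$ and $T\le T_j$ have probability greater than $1/2$. This proves the bounds.

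On $J$, the function $\log m_j-T_j\log\beta$ is the median of
$$\Gamma(\beta)=(T-T_j)\log\beta+\log U(\beta).$$
This median lies in $[\log(1-\bar b),0]$, so clipping $\Gamma$ to that interval does not change it. Wherever $\Gamma$ lies in the interval,
$$|T-T_j|\le|\log(1-\bar b)|/|\log\bar b|.$$
Also $|(\log U)'|\le C$ for every digit sequence. The clipped function is therefore $C$-Lipschitz for every outcome. Changing a random variable by at most $z$ changes its median by at most $z$, which proves the claim. □

### D.2 Placing the transitions

**Lemma D.2.** *For large odd $N$, there are $c_2,\dots,c_{k+1}\in(0,e^{-\alpha N}]$ such that $F$ has the sign of $p$ throughout $[0,1]$. If $\beta\le b_1$ and $\min_j|\beta-b_j|\ge\varepsilon$, then also $|F|\ge\frac12\sum_jc_jg_j$.*

*Proof.* Put $T_{k+1}=0$. By Lemma D.1, both $Nm_j$ and its Lipschitz constant tend to zero on $J$. Hence $\log g_j-T_j\log\beta$ has size $O(\log N)$ and Lipschitz constant $O(1)$ there. Since $T_j-T_{j+1}\ge N\log2/(k(k+1))-O(1)$, we have
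$$cN\le\Big(\log\frac{g_j}{g_{j+1}}\Big)'\le CN\quad\text{a.e. on }J,\qquad\frac{g_j(b_j)}{g_{j+1}(b_j)}=o(e^{-\alpha N}).\tag{9}$$

*Step 1: exact zeros.* Define $\tilde c_1=1$ and $\tilde c_{j+1}g_{j+1}(b_j)=\tilde c_jg_j(b_j)$. By (9), the term $\tilde c_jg_j$ exceeds the next by a factor of at least $e^{cN|\beta-b_j|}$ to the right of $b_j$. The reverse holds to the left.

Let $J_j$ consist of the points of $J$ for which $b_j$ is a nearest threshold. Chaining these comparisons shows that, on $J_j$, every other term is $O(e^{-cN})$ times the sum of terms $j$ and $j+1$.

Seek $c_j=\theta_j\tilde c_j$ with $\theta_1=1$. After normalization, the equations $F(b_j)=0$ read
$$\theta_j-\theta_{j+1}+\sum_{l\notin\{j,j+1\}}O(e^{-cN})\theta_l=0,\qquad j\in[k].$$
This is a small perturbation of a fixed nonsingular linear system whose solution is all ones. It therefore has a solution $\theta_j=1+O(e^{-cN})$. The bounds on $c_j$ follow from (9).

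*Step 2: the sign on $J$.* On $J_j$, put $\lambda=\log\big(c_jg_j/(c_{j+1}g_{j+1})\big)$. Then $\lambda(b_j)=o(1)$, $\lambda'\ge cN$, and
$$\frac{(-1)^{j-1}F}{c_jg_j+c_{j+1}g_{j+1}}=\tanh(\lambda/2)+E.$$
By Step 1 and (9), both $E$ and its Lipschitz constant are $O(Ne^{-cN})$.

On the interval where $|\lambda|\le1$, the right side is strictly increasing and vanishes at $b_j$. Elsewhere it has the sign of $\lambda$. It therefore has the sign of $\beta-b_j$ throughout $J_j$, so $F$ has the sign of $p$. If $|\beta-b_j|\ge\varepsilon$, a single term dominates all the others exponentially.

*Step 3: the sign outside $J$.* For $\beta\le\underline b$ and $j\le k$,
$$g_j(\beta)\le(N/\delta)\underline b^{\,T_j}\le N^{O(1)}g_j(\underline b).$$
The constant term $c_{k+1}$ dominates exponentially at $\underline b$. It therefore dominates throughout $[0,\underline b]$, giving the sign $(-1)^k$.

For $\beta\ge\bar b$, we claim that $m_1\ge\bar b^N/(16N)$. This follows from Lemma D.1 if $1-\beta\ge1/(16N)$. Otherwise the Bernoulli sum has mean $1/N$ and standard deviation at most $1/(4N)$. A median lies within one standard deviation of the mean, so $m_1\ge3/(4N)$.

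Thus $g_1\ge e^{-\alpha N/2}/32$ on $[\bar b,1]$. All $g_j$ are at most one, so the remaining terms total at most $ke^{-\alpha N}$. Hence $F>0$ there. □

### D.3 Sampling along arbitrary permutations

**Lemma D.3.** *Fix $N$ and $\zeta>0$. For every sufficiently large multiple $n$ of $N$, the following holds for (3). For every $\beta\in[0,1)$ and every permutation sequence, each epoch $B$ starting at a time $t_B$ with $\beta^{t_B}\le1/2$ satisfies $\operatorname{err}(B)\le\zeta$.*

*Proof.* Fix the realized permutation sequence and a profile $\phi_j$. It suffices to bound the average of $\mathsf W(\hat\nu_{(j,\chi),B},\nu_{(j,\chi),\beta})$ over $\chi\in\mathcal X$. We compute this average by drawing $\chi$ uniformly. Let $b'<1$ be a cutoff.

*Case $\beta>b'$.* For $t\in B$, write $D_{t,(j,\chi)}=\sum_iw_i\phi_j(\chi(i))$. Here $w$ is a probability vector that does not depend on $\chi$. The $l$th most recent visit to any component has age at least $(l-2)n$. Therefore
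$$w_i\le2(1-\beta)\Big(2+\frac{\beta^n}{1-\beta^n}\Big)\le4(1-b')+\frac2n.$$
The variables $\phi_j(\chi(i))$ are exchangeable and have a constant sum, so their pairwise covariances are nonpositive. Thus $D_{t,(j,\chi)}$ has variance at most $d_+^2\max_iw_i$, and its mean is the average of $\phi_j$.

Comparing both laws with the point mass at this mean bounds their expected distance by
$$d_+\sqrt{4(1-b')+2/n}+d_+\sqrt{1-b'}.$$
Fix $b'$ close enough to one that this is at most $\zeta$ for large $n$.

*Case $\beta\le b'$.* Choose $L$ with $2d_+(b')^L\le\zeta/2$. Both the finite and stationary averages are within $d_+(b')^L$ of the sum over the latest $L$ colors with weights $(1-\beta)\beta^l$. The distance is therefore at most
$$\zeta/2+d_+(L/n+\mathrm{TV}).$$
Here $\mathrm{TV}$ is the total variation distance between the uniform law on $[N]^L$ and the empirical law of length-$L$ patterns in the epoch's color word.

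This word is a uniformly random balanced word, whatever the permutation. As $n\to\infty$, the colors at any $2L$ distinct positions become independent and uniform. Only $O(nL)$ pairs of windows overlap. Each pattern frequency therefore has mean tending to $N^{-L}$ and variance tending to zero. Thus $\mathbb E\,\mathrm{TV}\to0$, independently of $\beta$ and the permutation. □

### D.4 Completing the proof

*Proof of Theorem 3.1.* Use the coefficients of Lemma D.2. Then $Z=1+o(1)$.

*Convexity.* For fixed $i$, the color $\chi(i)$ is uniform on $[N]$ as $\chi$ ranges over $\mathcal X$. Since $|1-1/\phi_j|\le1$ for $j\ge2$,
$$Z\Big(1-\sum_a\frac{v_a^2}{d_a(i)}\Big)\ge\frac1{N+\delta}-ke^{-\alpha N}>0$$
for large $N$. By (1), every component is strongly convex.

*Conditioning.* The mean curvatures are $1+\delta$ and $1\pm j/(2N)$. The off-diagonal curvature is one, and $\|v\|_2^2=\delta+o(1)$. For large $N$, the eigenvalues of $\nabla^2f$ therefore lie in $[1-\varepsilon,1+\varepsilon]$.

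*A common escape direction.* Let $Y$ be diagonal, with entries $v_a/\delta$ for $j=1$ and $v_a$ for $j\ge2$. Put $y=\sum_av_aY_{aa}=1-(-1)^kc_{k+1}/Z$. Direct substitution gives
$$\frac{2Z}\tau V(Y)=\frac{Nm_1}\delta+\sum_{j=2}^k(-1)^{j-1}\frac{c_jm_j}2+(-1)^kc_{k+1}y.$$
Uniformly for $\beta\le b_1$, each term is $1+o(1)$ times the corresponding term of $F$. By Lemma D.2, for large $N$ we have $V(Y)<0$ whenever $p(\beta)<0$ and $\min_j|\beta-b_j|\ge\varepsilon$. Now fix such an $N$.

*I.I.D. sampling.* By (4) and Lemma D.2, $1-R$ has the sign of $p$. Part 1 follows from Theorem 3.3, for any multiple $n$ of $N$.

*Permutations.* The laws attached to the $k$ profiles, the bounds $d_\pm$, and $R$ do not depend on $n$. Neither does
$$\|v\|_1\|v\|_\infty=\Big(\sum_j\sqrt{\omega_j}\Big)\max_j\sqrt{\omega_j}.$$
Hence $\zeta_*(\beta)$ in (6) is independent of $n$. By Lemmas B.1 and D.2, it is continuous and positive on the compact set $\{\beta\in[0,1]:\min_j|\beta-b_j|\ge\varepsilon\}$. Choose $n$ by Lemma D.3, taking $\zeta$ to be a positive lower bound for $\zeta_*$ on this set.

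Proposition C.2 now applies to every permutation sequence, with $m_0$ independent of the sequence and $h_m=O(1/\sqrt{t_m})$. This proves part 2. □

## E Infinite Alternation: Proof

The components (2) have $v_a=1/\sqrt5$ and $d_a(i)=1+\xi_{i+a}/100$. They are strongly convex by (1), since
$$\frac15\Big(\frac{100}{91}+\frac{100}{98}+1+\frac{100}{101}+\frac{100}{118}\Big)<0.992.$$
Lemma B.1 gives unique medians. Let $S=\sum_{l\ge0}\beta^lz_l$, with independent digits uniform on $\{-9,-2,0,1,18\}$. Then
$$R(\beta)=\frac1{1+(1-\beta)\operatorname{med}(S)/100}.$$
By Theorem 3.3, it suffices to find the sign of $\operatorname{med}(S)$.

**Reduction to two tails.** Take $1/10<\beta\le1/8$, and put $\lambda=\beta/(1-\beta)\le1/7$ and $\Delta=\lambda-1/9$. Define
$$S'=\sum_{l\ge1}\beta^lz_l,\qquad U=\sum_{l\ge1}\beta^l\frac{z_l+9}9,\qquad U'=\sum_{l\ge1}\beta^l\frac{18-z_l}{18}.$$
The digits of $U$ are uniform on $\{0,\frac79,1,\frac{10}9,3\}$. Those of $U'$ are uniform on $\{0,\frac{17}{18},1,\frac{10}9,\frac32\}$.

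Condition on the first nonzero digit of $S$. It is uniform on four values, and the rescaled remainder is an independent copy of $S'\in[-9\lambda,18\lambda]$. A leading $18$ or $-9$ determines the sign. For the other two values, use
$$1+S'=9(U-\Delta),\qquad-2+S'=18(\Delta-U').$$
It follows that
$$
\begin{aligned}
\mathbb P(S<0)&=\tfrac12+\tfrac14\big[\mathbb P(U<\Delta)-\mathbb P(U'\le\Delta)\big],\\
\mathbb P(S>0)&=\tfrac12+\tfrac14\big[\mathbb P(U'<\Delta)-\mathbb P(U\le\Delta)\big].
\end{aligned}\tag{10}
$$

Let $\beta=0.1+\theta10^{-L}$, with $\theta\in\{0.7,2\}$ and $L\ge3$. Since $1\le(10\beta)^L\le e^{0.06}$,
$$\frac\Delta{\beta^L}=\theta\,\frac{10}{9(1-\beta)}(10\beta)^{-L}\in[1.16\,\theta,\ 1.24\,\theta].$$

**The case $\theta=0.7$.** Here $\frac79\beta^L<\Delta<\frac{17}{18}\beta^L$. The event $U'\le\Delta$ forces the first $L$ digits of $U'$ to vanish, so it has probability at most $5^{-L}$.

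If the first $L$ digits of $U$ vanish, then $U\le3\lambda\beta^L<\Delta$. We also have $U<\Delta$ if its first nonzero digit is $7/9$, at position $L$, followed by a sufficiently long finite run of zeros. Thus $\mathbb P(U<\Delta)>5^{-L}$.

By (10), the median is negative. Hence $R>1$, and Muon escapes along the identity.

**The case $\theta=2$.** Here $2\beta^L<\Delta<3\beta^L$. If the first $L-1$ digits of $U'$ vanish, then
$$U'\le\frac{3\beta^L}{2(1-\beta)}<\Delta.$$
Thus $\mathbb P(U'<\Delta)\ge5^{-(L-1)}$.

The event $U\le\Delta$ forces the first $L-1$ digits of $U$ to vanish, because $\frac79\beta^{L-1}>3\beta^L$. It also excludes the digit $3$ at position $L$. Its probability is therefore at most $\frac45\,5^{-(L-1)}$.

By (10), the median is positive. Hence $R<1$, and Muon converges almost surely from every initial matrix. This proves Theorem 3.2. □
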